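# A Short Proof of Uniform Inference in Sparse High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach, Klaassen, Kueck and Spindler proposed a multiplier bootstrap confidence band for one component $f_1$ of a sparse high-dimensional additive model. We give a short proof of its uniform validity under their growth conditions, for both lasso and post-lasso. An exact identity linearizes the estimator. A single Lindeberg replacement then shows that the statistic has an asymptotically uniform rank among its bootstrap copies. The original statement needs one correction: its assumptions give coverage of the sieve approximation of $f_1$, while coverage of $f_1$ itself requires a bias condition. We supply such a condition and show that, without one, the coverage probability can tend to zero.

## 1. Introduction

An additively separable regression model splits the conditional mean of a response into a component of interest and a nuisance component,
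$$Y=f_1(X_1)+f_{-1}(X_2,\dots,X_p)+\varepsilon .$$
When $p$ is large, the nuisance component has to be estimated with regularization, and inference on $f_1$ must allow for the resulting bias. In linear models this is done by debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014), which Zhang and Cheng (2017) and Dezeure et al. (2017) combine with the bootstrap. In additive models, Kozbur (2021) treats functionals of $f_1$, Gregory et al. (2021) prove an oracle property, and Lu et al. (2020) obtain bands from a hybrid of kernel and sieve estimators.

Bach, Klaassen, Kueck and Spindler (2024), henceforth BKKS, construct a band from sieve estimates alone. Their proof of its validity is the only one we know. It verifies five groups of conditions for high-dimensional Z-estimation and then adapts the theory of Belloni et al. (2018). That theory rests on uniform entropy bounds, couplings for suprema of empirical and bootstrap processes, self-normalized moderate deviations, and a chaining bound for sparse eigenvalues.

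The aim of this paper is to prove the result without these tools. We import only Bernstein's inequality and two standard bounds for Gaussian maxima, all stated in Section 1.2. The proof has three parts.

1. Bernstein's inequality, applied to a finite list of fixed functions, produces one event of high probability.
2. On this event, the lasso rates and the linearization are deterministic.
3. The $k$th moment of the bootstrap $p$-value tends to $1/(k+1)$ by exchangeability. No approximating Gaussian process or comparison of quantiles is needed.

Theorem 1 of BKKS is false as printed, so we prove it with a correction. It asserts coverage of $f_1$, but it is deduced from their Theorem 2, which concerns the sieve approximation $G$ of $f_1$. We prove coverage of $G$ under their assumptions, read as in Comment 4.1, and coverage of $f_1$ when $f_1-G$ is negligible. Section 5 shows that some such requirement is unavoidable.

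The ingredients have a history. Controlling the lasso through the entrywise error of the Gram matrix appears in van de Geer and Bühlmann (2009, Section 10.1). Our lasso lemma condenses arguments of Bickel et al. (2009) and Belloni and Chernozhukov (2013). The induction over penalty loadings follows Belloni et al. (2012) and BKKS. Lindeberg's method with a smoothed maximum is used by Chatterjee (2005) and Chernozhukov et al. (2013), and Deng and Zhang (2020) apply it directly to the wild bootstrap. Studying a resampling law through finitely many replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for statistics with a weak limit. We combine the last two ideas through ranks, which requires no limit law.

### 1.1 Organization of the Paper

Sections 2 and 3 describe the model and the band. Section 4 states the theorem, Section 5 gives the counterexample, and Section 6 contains the proof. The proof uses a bootstrap lemma and a lasso lemma, which are proved in Appendices A and B.

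### 1.2 Notation

We write $\mathbb E_n$ for the sample mean and $\|f\|_n=(\mathbb E_nf^2)^{1/2}$. A vector $v$ has $\|v\|_0$ nonzero entries, and $v_{-l}$ is $v$ without its $l$th entry. The law $P$ ranges over a class $\mathcal P_n$, and dependence on $n$ is usually suppressed. The constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend on neither $n$ nor $P$.

We use the following facts.

**Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). If $|f|\le B$ and $\mathbb Ef^2\le\sigma^2$, then for $x>0$,
$$P\big(|(\mathbb E_n-\mathbb E)f|>\sigma\sqrt{2x/n}+Bx/n\big)\le2e^{-x}.$$

**Gaussian maxima.** Let $W\in\mathbb R^N$ be centered Gaussian with standard deviations in $[\underline\sigma,\bar\sigma]$. For $z\in\mathbb R$ and $\eta>0$,
$$\mathbb E\|W\|_\infty\le\bar\sigma\sqrt{2\log 2N},\tag{1.1}$$
$$P(z<\|W\|_\infty\le z+\eta)\le(\eta/\underline\sigma)\big(\sqrt{2\log 2N}+2\big).\tag{1.2}$$
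The first bound is in the same chapter. The second is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) applied to $(W,-W)$.

## 2. Setting

### 2.1 Motivation and Illustration

Let $A$ be a centered random vector, and let $\xi^0,\dots,\xi^k$ be standard normal variables, independent of each other and of $A$. The vectors
$$(A,\xi^1A,\dots,\xi^kA)\qquad\text{and}\qquad(\xi^0A,\xi^1A,\dots,\xi^kA)\tag{2.1}$$
are both centered, and both have a block diagonal covariance matrix with blocks $\mathbb EAA^T$. Summing independent copies of the first gives a statistic together with $k$ multiplier bootstrap replicates. Summing copies of the second gives $k+1$ exchangeable blocks. Since the first two moments agree, the statistic should exceed all $k$ replicates with probability close to $1/(k+1)$. Appendix A proves this and deduces coverage.

### 2.2 Formal Setting

We observe $n$ independent copies of $(Y,X)$, where
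$$Y=f_1(X_1)+f_{-1}(X_{-1})+\varepsilon,\qquad\mathbb E[\varepsilon|X]=0,\qquad c\le\operatorname{Var}(\varepsilon|X)\le C,$$
and $\mathbb Ef_1(X_1)=0$. Given dictionaries $g=(g_1,\dots,g_{d_1})^T$ and $h=(h_1,\dots,h_{d_2})^T$, write
$$f_1=G+b_1,\qquad G=\theta_0^Tg,\qquad f_{-1}=\beta_0^Th+b_2,\qquad b=b_1(X_1)+b_2(X_{-1}).$$
Let $Z\in\mathbb R^d$, $d=d_1+d_2$, stack $g(X_1)$ and $h(X_{-1})$. The index $l$ always runs over $1,\dots,d_1$. The auxiliary regressions are
$$Z_l=Z_{-l}^T\gamma_l+\nu_l,\qquad\mathbb E[\nu_lZ_{-l}]=0,\qquad\gamma_l=\gamma_l'+\gamma_l'',$$
where $\gamma_l'$ is sparse and $\gamma_l''$ is small.

The eigenvalues of $\mathbb EZZ^T$ will be of order $1/\varsigma$ for a sequence $\varsigma=\varsigma_n$. We therefore rescale:
$$U=\sqrt\varsigma\,Z,\qquad V_l=\sqrt\varsigma\,\nu_l,\qquad r_l=U_{-l}^T\gamma_l'',\qquad\beta=(\theta_0^T,\beta_0^T)^T/\sqrt\varsigma .$$
The regressions become
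$$Y=U^T\beta+b+\varepsilon,\qquad U_l=U_{-l}^T\gamma_l'+r_l+V_l.\tag{2.2}$$

## 3. Estimation

The regressions (2.2) are fitted as in Appendix B of BKKS. For a response $y$ and regressors $U$ (or $U_{-l}$), the lasso minimizes
$$\tfrac12\|y-U^Tv\|_n^2+\lambda\sum_jw_j|v_j|,\qquad\lambda=\frac{c_\lambda}{\sqrt n}\,\Phi^{-1}\Big(1-\frac{\rho}{2K}\Big).$$
Here $\rho\in[1/n,1/\log n]$, with $K=d$ in the outcome regression and $K=(d-1)d_1$ in the auxiliary regressions.

All loadings $w_j$ initially equal the largest absolute entry of the design matrix. They are updated a fixed number $m\ge1$ of times to $w_j=\|\hat eU_j\|_n$, where $\hat e$ is the current residual. The post-lasso is least squares on the selected regressors. Let $\hat\beta$ and $\hat\gamma_l$ be the final lasso or post-lasso fits.

Set $\hat V_l=U_l-U_{-l}^T\hat\gamma_l$ and $\hat H_l=\mathbb E_n[\hat V_lU_l]$, and define
$$\hat\theta_l=\sqrt\varsigma\,\frac{\mathbb E_n[\hat V_l(Y-U_{-l}^T\hat\beta_{-l})]}{\hat H_l},\qquad
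\hat\zeta_l=\frac{(Y-\hat\theta_lZ_l-U_{-l}^T\hat\beta_{-l})\hat V_l}{\hat H_l}.$$
In the notation of BKKS, $\hat\theta_l$ is the root of the empirical score equation, $\hat\zeta=-\varsigma^{-1/2}\hat J^{-1}\psi(W,\hat\theta,\hat\eta)$ and $\hat\Sigma_n=\varsigma\,\mathbb E_n\hat\zeta\hat\zeta^T$.

Their band on a bounded interval $I$ has endpoints
$$\hat l(x),\ \hat u(x)=\hat\theta^Tg(x)\mp c_\alpha\sqrt{\varsigma/n}\,\|g(x)^T\hat\zeta\|_n .$$
Here $\alpha\in(0,1)$, and $c_\alpha$ is the $(1-\alpha)$-quantile, given the data, of
$$S^*(\xi)=\sup_{x\in I}\frac{\sqrt n\,|\mathbb E_n[\xi\,g(x)^T\hat\zeta]|}{\|g(x)^T\hat\zeta\|_n}.$$
The multipliers $\xi=(\xi_1,\dots,\xi_n)\sim N(0,I_n)$ are independent of the data. The proof shows that all denominators are positive with probability tending to one.

## 4. Main Results

Let $q\ge4$ be fixed, and let $s\ge1$ and $\tilde A\ge n$ be sequences. Put $\bar d=\max(d_1,d_2,n)$ and
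$$t=\sup_{x\in I}\|g(x)\|_0,\qquad a=\log\frac{\tilde A}{\sqrt\varsigma},\qquad\tau=\sqrt{\frac{s\log\bar d}{n}},\qquad\delta=n^{1/q}\sqrt{n\varsigma}\,\tau^2 .$$
The following conditions hold uniformly in $l$ and $P\in\mathcal P_n$.

**Assumption A.1.**

(i) $\inf_{x\in I}\|g(x)\|_2\ge c/\sqrt t$. For $0<\epsilon\le1$, the set $g(I)$ is covered by at most $(\tilde A/\epsilon)^{Ct}$ Euclidean balls of radius $\epsilon$.

(ii) $|b|\le C\tau$ almost surely.

(iii) $|\mathbb E[\nu_lb]|\le C\delta/\sqrt{n\varsigma}$, and $\delta\to0$.

**Assumption A.2.**

(i) $\|\beta_{-l}\|_0\le s$, $\|\gamma_l'\|_0\le s$, $\|\gamma_l\|_1\le C$, $\|\gamma_l''\|_1^2\le C\varsigma^{-1/4}\sqrt s\,\tau$ and $\mathbb Er_l^2\le C\tau^2$.

(ii) $\|Z\|_\infty\le C$ almost surely, and $\mathbb E|\varepsilon|^q\le C$.

(iii) The eigenvalues of $Q=\mathbb EUU^T$ lie in $[c,C]$.

(iv) $c\le\mathbb E[V_l^2U_j^2]\le C$ for $j\ne l$.

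(v) Each of the following tends to zero:
$$\frac{n^{2/q}t^3\varsigma\,a\,s^2\log^2\bar d}{n},\qquad\frac{n^{2/q}t^{12}\varsigma^3a^3}{n},\qquad\frac{t^{16}\varsigma^3a^7}{n}.$$

These are the assumptions of BKKS in rescaled form, with $s=\max(s_1,s_2)$ and with the conditions we do not need left out.

**Theorem 1.** *Suppose that A.1 and A.2 hold and that $c_\lambda$ is a sufficiently large constant.*

*(a) Uniformly over $P\in\mathcal P_n$,*
$$P\big(\hat l(x)\le G(x)\le\hat u(x)\ \text{ for all }x\in I\big)\to1-\alpha .$$

*(b) The same holds with $f_1$ in place of $G$ if, uniformly over $P\in\mathcal P_n$,*
$$\sup_{x\in I}\frac{|b_1(x)|}{\|g(x)\|_2}=o\Big(\sqrt{\frac{\varsigma}{nta}}\Big).\tag{4.1}$$

*(c) If the auxiliary regressions instead use the fixed loadings $w_j=\sqrt\varsigma$, then (a) and (b) hold without A.2(iv).*

**Comment 4.1 (Reading of the original statement).** In three places we follow the proof in BKKS where it is more specific than their statement.

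- They print A.1(iii) without the absolute value, but use it as a two-sided bound.
- They print A.2(iv) for the first $d_1-1$ columns of $Z_{-l}$, but use it to verify their lasso assumption, which ranges over all columns. Part (c) needs neither version.
- Their proof fits the rescaled regressions (2.2) and takes $c_\lambda$ large. It also needs $m\ge1$, because their lasso bound for $m=0$ loses a factor $\sqrt\varsigma$.

**Comment 4.2 (Undersmoothing).** Suppose that $t$ is bounded, $\varsigma\asymp d_1$, $\tilde A=n$ and $\sup_I|b_1|\lesssim d_1^{-r}$, as is typical for splines and a function of smoothness $r$. Then (4.1) holds when $d_1/(n\log n)^{1/(2r+1)}\to\infty$. This is the familiar undersmoothing requirement for series bands; compare Belloni et al. (2015).

## 5. A Counterexample

**Proposition 1.** *There are models satisfying all assumptions of BKKS in which the probability that the band covers $f_1$ tends to zero.*

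*Proof.* Let $\varsigma=s$ be any integer sequence in $[1,\log n]$. Let $X_1,X_2$ be uniform on $[-\varsigma,\varsigma]$ and let $\varepsilon\sim N(0,1)$, all independent. Take $I=[1/4,1/2]$ and $d_1=d_2=1$.

Fix smooth functions $g$ and $\varphi$ that vanish outside $[-1,1]$. Let $g$ be odd and positive on $I$, and let $\varphi$ be even with $\int\varphi=0$ and $\varphi(1/2)=1$. Put
$$h=g,\qquad\theta_0=\beta_0=0,\qquad f_{-1}=0,\qquad f_1=b_1=\tau\varphi .$$
Then $Q$ is a fixed multiple of the identity, $\gamma_1=0$, and $\mathbb E[V_1^2U_2^2]$ is a positive constant. By parity, $\mathbb E[\nu_1b]=0$. Thus A.1 and A.2 hold with $t=1$ and $\tilde A=n$. The omitted conditions of BKKS also hold, with parameter set $\Theta_1=[-1,1]$. They concern bounds on $g$ and the coefficients, moments of $\nu_1$, and one further growth rate, which here is a power of $\log n$ divided by $n$.

Since $d_1=1$, we have $c_\alpha=\Phi^{-1}(1-\alpha/2)$. By (6.7) and (6.8) below, $\hat\theta=O_P(\sqrt{\varsigma/n})$ and $\|\hat\zeta\|_n=O_P(1)$. Both endpoints of the band at $x=1/2$ are therefore $O_P(\sqrt{\varsigma/n})$, whereas $f_1(1/2)=\sqrt{\varsigma\log(n)/n}$. ∎

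## 6. Proofs

*Proof of Theorem 1.* It suffices to argue along an arbitrary sequence $P_n\in\mathcal P_n$, for large $n$.

By A.2(ii) and (iii), $\varsigma\gtrsim1$. Since $\delta\to0$, we have $\varsigma\le n$, so $a\ge\frac12\log\tilde A\ge\frac12\log n$. Put $L=ta$. Choose $T$ with $T/n^{1/q}\to\infty$ so slowly that
$$\sqrt{tL}\;T\sqrt{n\varsigma}\,\tau^2\to0,\qquad tL\,T\varsigma\tau\to0,\qquad(t\varsigma)^3L^7/n\to0.\tag{6.1}$$
To see that this is possible, replace $T$ by $n^{1/q}$. The square of the first quantity is then at most the first term of A.2(v). The fourth power of the second is at most the product of the first two terms. The third is at most the third term.

Finally, put $\mu=\sqrt{\log(d/\rho)/n}$ and $\bar s=\tau^2/\mu^2$. Then $n^{-1/2}\le\mu\lesssim\tau/\sqrt s$, so $s\lesssim\bar s$. Because $\Phi^{-1}(1-u)\sim\sqrt{2\log(1/u)}$ as $u\to0$, we have $\lambda\asymp c_\lambda\mu$ with absolute constants.

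**Step 1: One event.** Consider $O(d^2)$ fixed functions $f$ with $\mathbb Ef^2\lesssim\sigma^2$ and $|f|\lesssim B(1+\varepsilon^2/T^2)$. With probability tending to one,
$$\max_{i\le n}|\varepsilon_i|\le T\qquad\text{and}\qquad\max_f|(\mathbb E_n-\mathbb E)f|\lesssim\sigma\mu+B\mu^2.\tag{6.2}$$
The first claim is Markov's inequality. On that event, replacing $f$ by $f1\{|\varepsilon|\le T\}$ leaves $\mathbb E_nf$ unchanged. It changes $\mathbb Ef$ by at most $CB\,\mathbb E|\varepsilon/T|^q\lesssim B/n\le B\mu^2$. Apply Bernstein's inequality to the truncated functions with $x=3\log(d/\rho)$. The total failure probability is $O(\rho^3)$, which proves (6.2).

By A.2, $|U_j|+|V_l|\lesssim\sqrt\varsigma$ and $\mathbb EU_j^2+\mathbb EV_l^2\lesssim1$. Since $\sqrt s\,\tau\le\sqrt n\,\tau^2\to0$ and $\varsigma\tau\to0$, we also have
$$\|\gamma_l''\|_1\lesssim1,\qquad r_l^2\lesssim\varsigma^{3/4}\sqrt s\,\tau\lesssim\min(s,\varsigma).$$
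Using $T\varsigma\mu\to0$, we read off the following bounds from (6.2). Bracketed entries have $j\ne l$ and use A.2(iv). They are omitted in part (c).

| Row | $f$ | $\sigma$ | $B$ | Order of $(\mathbb E_n-\mathbb E)f$ |
|---|---|---|---|---|
| 1 | $U_jU_k,\ V_lU_j$ | $\sqrt\varsigma$ | $\varsigma$ | $\sqrt\varsigma\,\mu$ |
| 2 | $\varepsilon U_j,\ [V_lU_j]$ | $1$ | $T\varsigma$ | $\mu$ |
| 3 | $\varepsilon^2U_jU_k,\ [V_l^2U_j^2]$ | $\varsigma$ | $T^2\varsigma^2$ | $T\varsigma\mu$ |
| 4 | $\varepsilon r_l,\ V_lb$ | $\tau$ | $T\sqrt\varsigma$ | $T\sqrt\varsigma\,\tau^2$ |
| 5 | $r_l^2$ | $\sqrt s\,\tau$ | $s$ | $\tau^2$ |

From now on we work on the event where these bounds hold and $\max_i|\varepsilon_i|\le T$. All estimates are uniform in $j,k,l$. Rows 1 and 5 give $\|U_j\|_n\asymp1$ and $\|r_l\|_n\lesssim\tau$. Since $\bar s\sqrt\varsigma\,\mu\le\sqrt{n\varsigma}\,\tau^2\to0$, row 1 also gives
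$$\big|\|U^Tv\|_n^2-v^TQv\big|\le o(1/\bar s)\,\|v\|_1^2\qquad\text{for all }v\in\mathbb R^d.\tag{6.3}$$

**Step 2: Nuisance estimates.** Take one regression in (2.2), with noise $e=\varepsilon$ or $e=V_l$. Its approximation error has empirical norm $O(\tau)=O(\sqrt{\bar s}\,\mu)$. By rows 1–3, its regressors $U_j$ and its initial loading $w$ satisfy
$$|\mathbb E_n[eU_j]|\le C_1\mu,\qquad c_1\le\|eU_j\|_n\le C_1,\qquad c_1\le w\le C_1\sqrt\varsigma,$$
with constants that do not depend on $c_\lambda$. Fix $c_\lambda$ so large that $\lambda c_1\ge4C_1\mu$.

Lemma B with $\Lambda=\lambda w$ gives $\|\hat e-e\|_n\lesssim\sqrt\varsigma\,\tau$ for the initial fit. Any residual with this property satisfies
$$\big|\|\hat eU_j\|_n-\|eU_j\|_n\big|\lesssim\varsigma\tau\to0.$$
The next loadings therefore lie in $[c_1/2,2C_1]$. Lemma B now applies with $\Lambda=\lambda c_1/2\asymp\mu$, and by induction it does so after every update. For the auxiliary regressions in part (c), row 1 allows us to apply Lemma B directly with $\Lambda=\lambda\sqrt\varsigma$, again for large $c_\lambda$.

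Write $\Delta=\hat\beta-\beta$ and $D_l=\hat\gamma_l-\gamma_l'$, so that $\hat V_l-V_l=r_l-U_{-l}^TD_l$. In all cases,
$$\|U^T\Delta\|_n+\|\Delta\|_2\lesssim\tau,\qquad\mu\|\Delta\|_1\lesssim\tau^2,\tag{6.4}$$
$$\|\hat V_l-V_l\|_n\lesssim\sqrt\varsigma\,\tau,\qquad\mu\|D_l\|_1\lesssim\sqrt\varsigma\,\tau^2.\tag{6.5}$$
Nothing else about the fits is used below. In particular $\|D_l\|_1\to0$, so $\|\hat\gamma_l\|_1\lesssim1$ and $|\hat V_l|\lesssim\sqrt\varsigma$.

**Step 3: Linearization.** Let $H_l=\mathbb E[V_lU_l]=\mathbb EV_l^2$ and $\zeta_l=\varepsilon V_l/H_l$. The variable $V_l$ is linear in $U$, and $\mathbb E[UV_l]$ is $H_l$ times the $l$th unit vector. Hence $V_l/H_l=(Q^{-1}U)_l$. It follows that $H_l=1/(Q^{-1})_{ll}\asymp1$ and that $\Omega=\mathbb E\zeta\zeta^T$ has eigenvalues of order one. Since $\|\gamma_l\|_1\le C$, rows 2 and 3 give
$$|\mathbb E_n\zeta_l|\lesssim\mu,\qquad|(\mathbb E_n-\mathbb E)\zeta_k\zeta_l|\lesssim T\varsigma\mu,\qquad\|\zeta_l\|_n\lesssim1.\tag{6.6}$$

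Put $\vartheta=(\hat\theta-\theta_0)/\sqrt\varsigma$ and $R_l=b-U_{-l}^T\Delta_{-l}$. By (6.4),
$$\|R_l\|_n\le\|b\|_n+\|U^T\Delta\|_n+|\Delta_l|\,\|U_l\|_n\lesssim\tau.$$
The definition of $\hat\theta_l$ says that $\hat H_l\vartheta_l=\mathbb E_n[\hat V_l(\varepsilon+R_l)]$. Expanding gives the identity
$$\begin{aligned}\hat H_l\vartheta_l-\mathbb E_n[\varepsilon V_l]={}&\mathbb E_n[V_lb]+\mathbb E_n[\varepsilon r_l]\\&-\mathbb E_n[V_lU_{-l}]^T\Delta_{-l}-\mathbb E_n[\varepsilon U_{-l}]^TD_l\\&+\mathbb E_n[(\hat V_l-V_l)R_l].\end{aligned}$$
Each line on the right is $O(T\sqrt\varsigma\,\tau^2)$.

- For the first, use row 4, $\mathbb E[\varepsilon r_l]=0$ and $|\mathbb E[V_lb]|\lesssim\delta/\sqrt n\le T\sqrt\varsigma\,\tau^2$.
- For the second, both averages are centered. Use Hölder's inequality with rows 1 and 2 and the $\ell_1$ bounds in (6.4) and (6.5).
- For the third, use the Cauchy–Schwarz inequality and (6.5).

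Moreover,
$$|\hat H_l-H_l|\le|(\mathbb E_n-\mathbb E)V_lU_l|+\|\hat V_l-V_l\|_n\|U_l\|_n\lesssim\sqrt\varsigma\,\tau\to0.$$
Dividing the identity by $\hat H_l$ and using (6.6), we obtain
$$|\vartheta_l-\mathbb E_n\zeta_l|\lesssim T\sqrt\varsigma\,\tau^2.\tag{6.7}$$

In particular, $|\vartheta_l|\lesssim\tau$. The function
$$\hat H_l\hat\zeta_l-H_l\zeta_l=\varepsilon(\hat V_l-V_l)+\hat V_l(R_l-\vartheta_lU_l)$$
therefore has empirical norm $O(T\sqrt\varsigma\,\tau)$. Dividing again by $\hat H_l$ gives
$$\|\hat\zeta_l-\zeta_l\|_n\lesssim T\sqrt\varsigma\,\tau,\qquad\|\hat\zeta_l\|_n\lesssim1.\tag{6.8}$$

**Step 4: Reduction to a finite maximum.** Let $\sigma_x=(g(x)^T\Omega g(x))^{1/2}\asymp\|g(x)\|_2$ and $u_x=g(x)/\sigma_x$. Then $\|u_x\|_1\lesssim\sqrt t$ and $\mathbb E(u_x^T\zeta)^2=1$. Put $b_0=0$ for part (a) and $b_0=b_1$ for part (b). The band contains $G+b_0$ exactly when $S\le c_\alpha$, where
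$$S=\sup_{x\in I}\frac{\big|\sqrt n\,u_x^T\vartheta-\sqrt{n/\varsigma}\;b_0(x)/\sigma_x\big|}{\|u_x^T\hat\zeta\|_n}.$$
By homogeneity, we may also replace $g(x)$ by $u_x$ in $S^*(\xi)$. By (6.6), (6.8) and (6.1),
$$\sup_{x\in I}\Big(\big|\|u_x^T\zeta\|_n^2-1\big|+\|u_x^T(\hat\zeta-\zeta)\|_n\Big)\lesssim tT\varsigma\tau=o(1/L).\tag{6.9}$$
Thus the denominators in $S$ and $S^*$ are $1+o(1/L)$, uniformly in $x$.

By A.1(i), there are $x_1,\dots,x_N\in I$ with $\log2N\lesssim L$ such that every $g(x)$, $x\in I$, lies within $2n^{-2}$ of some $g(x_j)$. For such a pair,
$$\|u_x-u_{x_j}\|_1\le\sqrt{2t}\,\|u_x-u_{x_j}\|_2\lesssim\sqrt t\,\frac{\|g(x)-g(x_j)\|_2}{\|g(x)\|_2}\lesssim\frac t{n^2}\le\frac1n .$$
Define $A=(u_{x_j}^T\zeta)_{j\le N}$ and $M(\xi)=\sqrt n\,\|\mathbb E_n[\xi A]\|_\infty$. Let $\mathbf 1$ be the vector of $n$ ones.

In the numerator of $S$, the bias term is $o(L^{-1/2})$, by (4.1) when $b_0=b_1$. Replacing $\vartheta$ by $\mathbb E_n\zeta$ costs $O(\sqrt t\,T\sqrt{n\varsigma}\,\tau^2)=o(L^{-1/2})$. Replacing $x$ by $x_j$ then costs $O(n^{-1/2})$.

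In the numerator of $S^*$, replacing $x$ by $x_j$ costs at most $Cn^{-1/2}\|\xi\|_n\max_l\|\hat\zeta_l\|_n=O_P(n^{-1/2})$. Replacing $\hat\zeta$ by $\zeta$ at the $N$ remaining points costs $o_P(L^{-1/2})$, by (6.9) and (1.1) applied given the data.

Since $L=o(n)$, these estimates prove condition (iii) of Lemma A. Condition (ii) follows from (6.9). Finally, $\|A\|_\infty\lesssim\sqrt{t\varsigma}\,|\varepsilon|$, so the last limit in (6.1) gives condition (i). Lemma A yields $P(S\le c_\alpha)\to1-\alpha$. ∎

**Comment 6.1 (Approximate roots).** BKKS also allow the score equation to be solved over a set $\Theta_l$ up to a tolerance $O(\delta/\sqrt{n\varsigma})$. They assume that $\Theta_l$ contains a ball around $\theta_{0,l}$ of radius $\varsigma\log n\,\log\log n\,\sqrt{\log(d_1\vee e)/n}$. The argument for (6.2), applied to the $d_1$ functions $\zeta_l$ with $x=\log(nd_1)$, combines with (6.7) to give $\max_l|\hat\theta_l-\theta_{0,l}|\lesssim\sqrt{\varsigma\log(nd_1)/n}$. So the exact roots lie in these balls with probability tending to one. The tolerance then changes $\vartheta_l$ by $O(\delta/\sqrt n)$, which (6.7) absorbs, and Theorem 1 covers this variant too.

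## Appendix A. Uniformly valid confidence bands

Let $A_1,\dots,A_n$ be i.i.d. copies of a centered vector $A\in\mathbb R^N$, determined by the data. Put $M(\xi)=\|n^{-1/2}\sum_i\xi_iA_i\|_\infty$. Let $S$ be a function of the data, and let $S^*(\xi)$ be a function of the data and of independent multipliers $\xi\sim N(0,I_n)$. Denote by $c_\alpha$ the $(1-\alpha)$-quantile of $S^*(\xi)$ given the data.

**Lemma A.** *Let $L\to\infty$ and $\log2N\lesssim L$. Suppose that*

*(i) $L^{7/2}\,\mathbb E\|A\|_\infty^3=o(\sqrt n)$;*

*(ii) with probability tending to one, every coordinate of $A$ has empirical norm in $[1/2,2]$;*

*(iii) $S=(1+o_P(1/L))M(\mathbf 1)+o_P(L^{-1/2})$ and $S^*(\xi)=(1+o_P(1/L))M(\xi)+o_P(L^{-1/2})$.*

*Then $P(S\le c_\alpha)\to1-\alpha$.*

*Proof.* Let $\pi=P(S^*(\xi)<S\mid\text{data})$. By the definition of a quantile,
$$\{\pi<1-\alpha\}\subseteq\{S\le c_\alpha\}\subseteq\{\pi\le1-\alpha\}.$$
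It is enough to show that $\pi$ is asymptotically uniform on $[0,1]$. By the Weierstrass approximation theorem, this follows if $\mathbb E\pi^k\to1/(k+1)$ for every fixed $k\ge1$. Constants below may depend on $k$.

**Step 1: Moments as ranks.** Take independent multiplier vectors $\xi^0,\dots,\xi^k$, and put
$$\Gamma=M(\mathbf 1)-\max_{1\le r\le k}M(\xi^r),\qquad\Gamma'=M(\xi^0)-\max_{1\le r\le k}M(\xi^r).$$
Conditional independence gives $\mathbb E\pi^k=P(S>\max_{1\le r\le k}S^*(\xi^r))$. By (ii) and (1.1), $M(\xi^r)=O_P(\sqrt L)$. Dividing the inequality inside this probability by the factor that multiplies $M(\mathbf 1)$ in (iii) turns it into $\Gamma+o_P(L^{-1/2})>0$.

Choose $\eta$ with $\eta\sqrt L\to0$ so slowly that this error is $o_P(\eta)$ and, using (i), that $L^2\eta^{-3}\mathbb E\|A\|_\infty^3=o(\sqrt n)$. Then
$$P(\Gamma>\eta)-o(1)\le\mathbb E\pi^k\le P(\Gamma>-\eta)+o(1).$$

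**Step 2: Replacement.** The variables $\Gamma$ and $\Gamma'$ are the values of
$$\Psi(y^0,\dots,y^k)=\|y^0\|_\infty-\|(y^1,\dots,y^k)\|_\infty$$
at the normalized sums of $n$ independent copies of the two vectors in (2.1). Define $\tilde\Psi$ by replacing each of the two norms with
$$F(y)=\kappa^{-1}\log\sum_j(e^{\kappa y_j}+e^{-\kappa y_j}),\qquad\kappa=\frac{\log(2Nk)}\eta\lesssim\frac L\eta.$$
Since $0\le F(y)-\|y\|_\infty\le\eta$, we have $|\tilde\Psi-\Psi|\le\eta$.

For $r=1,2,3$, the $r$th derivative of $F$ in direction $v$ is $\kappa^{r-1}$ times the $r$th cumulant of a distribution on the points $\pm v_j$. It is therefore $O(\kappa^{r-1}\|v\|_\infty^r)$. If $\phi$ is a fixed function with three bounded derivatives, the chain rule bounds the third derivative of $\phi(\tilde\Psi/\eta)$ in direction $v$ by $CL^2\eta^{-3}\|v\|_\infty^3$.

Replace the $n$ summands of the first kind by those of the second kind, one at a time. At each stage, expand to second order around the sum of the other $n-1$ terms, which is independent of the summand being replaced. The first two moments in (2.1) agree, so only the remainders survive in expectation. In total, $\mathbb E\phi(\tilde\Psi/\eta)$ changes by at most
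$$Cn\cdot L^2\eta^{-3}\cdot n^{-3/2}\,\mathbb E\|A\|_\infty^3=o(1).$$
Apply this to a smooth $\phi$ that increases from $0$ to $1$ on $[2,3]$, and to one that does so on $[-3,-2]$. Together with Step 1, this gives
$$P(\Gamma'>4\eta)-o(1)\le\mathbb E\pi^k\le P(\Gamma'>-4\eta)+o(1).$$

**Step 3: Symmetry.** The variables $M(\xi^0),\dots,M(\xi^k)$ are exchangeable, so
$$P(\Gamma'>0)\le\frac1{k+1}\le P(\Gamma'\ge0).$$
Condition on the data and on $\xi^1,\dots,\xi^k$. Then (ii) and (1.2) give $P(|\Gamma'|\le4\eta)\lesssim\eta\sqrt L+o(1)\to0$. Hence $\mathbb E\pi^k\to1/(k+1)$. ∎

## Appendix B. Uniform nuisance function estimation

The next lemma is deterministic, so it applies simultaneously to all regressions in (2.2). It holds equally with $U_{-l}$ in place of $U$. Write $|v|_n=\|U^Tv\|_n$.

**Lemma B.** *Assume A.2(iii) and (6.3). Let $y=U^Tv_0+r+e$ on the sample, and suppose that for some $\Lambda>0$,*
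$$\|v_0\|_0\lesssim\bar s,\qquad\|r\|_n\lesssim\sqrt{\bar s}\,\Lambda,\qquad\|\mathbb E_n[eU]\|_\infty\le\Lambda/2,\qquad\Lambda\le\lambda w_j\lesssim\Lambda\ \text{ for all }j.$$
*Then, for large $n$, the error $\Delta$ of any lasso solution, and of the corresponding post-lasso, satisfies*
$$|\Delta|_n+\|\Delta\|_2\lesssim\sqrt{\bar s}\,\Lambda,\qquad\|\Delta\|_1\lesssim\bar s\Lambda .$$

*Proof.* A lasso solution $\hat v=v_0+\Delta$ satisfies the optimality conditions
$$\mathbb E_n[U_j(e+r-U^T\Delta)]=\lambda w_jz_j,\tag{B.1}$$
where $|z_j|\le1$, and $z_j=\operatorname{sign}\hat v_j$ if $\hat v_j\ne0$.

**Step 1: Rates.** Let $J$ be the support of $v_0$. Multiply (B.1) by $\Delta_j$ and sum. Since $z_j\Delta_j=|\Delta_j|$ for $j\notin J$,
$$|\Delta|_n^2+\tfrac\Lambda2\|\Delta\|_1\le\|r\|_n|\Delta|_n+C\Lambda\|\Delta_J\|_1\lesssim\sqrt{\bar s}\,\Lambda\,\big(|\Delta|_n+\|\Delta\|_2\big).\tag{B.2}$$
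In particular, $\|\Delta\|_1^2\lesssim\bar s(|\Delta|_n^2+\|\Delta\|_2^2)$. So (6.3) gives
$$c\|\Delta\|_2^2\le|\Delta|_n^2+o(1)\big(|\Delta|_n^2+\|\Delta\|_2^2\big).$$
Thus $\|\Delta\|_2\lesssim|\Delta|_n$, and (B.2) yields the bounds for the lasso.

**Step 2: Sparsity.** Let $\bar z=\operatorname{sign}\hat v$ and $\hat s=\|\hat v\|_0$. Multiplying (B.1) by $\bar z_j$ and summing gives
$$\tfrac\Lambda2\hat s\le|\bar z|_n\big(\|r\|_n+|\Delta|_n\big)\lesssim\sqrt{\bar s}\,\Lambda\,|\bar z|_n .$$
By (6.3), $\hat s^2\lesssim\bar s\,|\bar z|_n^2\lesssim\bar s\hat s+o(1)\hat s^2$. Hence $\hat s\lesssim\bar s$.

**Step 3: Post-lasso.** Write the post-lasso estimator as $\hat v+v$. The vector $v$ is supported on the support of $\hat v$. Step 2 and (6.3) therefore give $\|v\|_1\lesssim\sqrt{\bar s}\,\|v\|_2$ and $\|v\|_2\lesssim|v|_n$. The normal equations and (B.1) imply
$$|v|_n^2=\mathbb E_n[v^TU(y-U^T\hat v)]\lesssim\Lambda\|v\|_1\lesssim\sqrt{\bar s}\,\Lambda\,|v|_n .$$
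So $v$ obeys the same bounds as $\Delta$, and the triangle inequality completes the proof. ∎
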